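# Rigidity of Bandit Feedback in Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear partial monitoring, an action may reveal any linear function of the unknown parameter. We ask which scalar observations can replace the reward without losing the $\sqrt n$ regret rate. For generic finite action sets in dimension at least four, only the reward itself works, up to scaling and a common baseline. The same holds for Lipschitz feedback in Gaussian kernel bandits. If all two-dimensional faces of the action polytope are triangles, the only further possibility is a duel. On arbitrary polytopes we classify the feedback under a transversality condition, and find that substitutes for the reward exist exactly when the polytope is Minkowski decomposable. Finally, well-conditioned feedback at distance $\delta$ from this family has minimax regret $\tilde\Theta(\sqrt n+(\delta n)^{2/3})$, which information directed sampling attains.

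## 1. Introduction

*Linear partial monitoring* separates what a learner earns from what it sees (Lin et al., 2014). Kirschner, Lattimore and Krause (2020) showed that a finite game admits $\tilde O(\sqrt n)$ regret exactly when it is locally observable, and that information directed sampling (IDS) achieves this rate. Their criterion tests a given game, but it does not say which games pass. When the observation is a single number, the familiar examples are bandits and dueling bandits.

We ask whether there are others: *given the action set, which scalar measurements can stand in for the reward?* The question arises whenever a system is tuned on one proxy metric.

**Scalar Feedback.** Let $\mathcal X\subset\mathbb R^d$ be a finite action set. Each action $x$ has a known *sensor* $a_x\in\mathbb R^d$. In round $t$ the learner plays $x_t$, earns the hidden reward $\langle x_t,\theta\rangle$ and sees $\langle a_{x_t},\theta\rangle+\epsilon_t$. The minimax regret is
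$$R_n^*=\inf_{\text{policies}}\ \sup_{\|\theta\|\le1}\ \mathbb E\sum_{t=1}^n\max_{x\in\mathcal X}\langle x-x_t,\theta\rangle .$$

The Pareto optimal actions are the vertices of $P=\operatorname{conv}(\mathcal X)$. Two vertices are *neighbours* if they span an edge. We suppose that $P$ has at least two vertices and that no action lies strictly inside an edge. The game is called *easy* if
$$x-y\in\operatorname{span}(a_x,a_y)\quad\text{for all neighbours }x,y. \tag{1}$$
For these games, (1) is equivalent to local observability. Easy games have $R_n^*=\tilde\Theta(\sqrt n)$, and all others have $R_n^*=\Omega(n^{2/3})$ (Kirschner et al., 2020, Section 3).

**Bandits and Duels.** A game has *bandit feedback* if there is a baseline $c\in\mathbb R^d$ such that $x-c\in\mathbb Ra_x$ for all vertices $x$. Every vertex other than $c$ then reports a known nonzero multiple of $\langle x-c,\theta\rangle$.

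A game has *dueling feedback* if each vertex $x$ can be assigned two *arms* $p_x,q_x\in\mathbb R^d$, possibly equal, such that any two neighbours share an arm and
$$x\in\operatorname{aff}(p_x,q_x),\qquad p_x-q_x\in\mathbb Ra_x .$$
An action then earns an affine combination of the values of its arms and reveals their difference. Bandit feedback is the case $p_x=x$, $q_x=c$. Both kinds of feedback satisfy (1).

**Our Contributions.** We prove converses to this last observation. On generic action sets in dimension $d\ge4$, every easy game has bandit feedback (Theorem 1). If all 2-faces of $P$ are triangles, every easy game has dueling feedback (Theorem 3). Neither result restricts the sensors. On arbitrary polytopes we describe all easy games whose sensors are transversal to the 2-faces (Theorem 5). For irreducible families of $k$-sets, we show that a sum and a balanced duel are the only ways to compress semi-bandit feedback linearly into one number and keep the game easy (Theorem 7). Two further theorems treat infinite action sets. Lastly, we prove that the classification is stable, which gives matching regret bounds across the transition from $n^{1/2}$ to $n^{2/3}$ (Theorem 11).

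**Related work.** Finite partial monitoring was classified by Bartók et al. (2014), and the linear model by Kirschner et al. (2020, 2023). The closest results that we know concern special cases. Antos, Bartók and Szepesvári (2011) reduce nontrivial games with two actions to bandit-like games. Di Gennaro, Eldowa and Cesa-Bianchi (2025) note that the standard bandit is the only locally observable game in their family with composite graph feedback.

Several geometric ingredients are classical, including Lemma 2. Systems of lines in which neighbours intersect are known as discrete line congruences (Bobenko and Suris, 2008). For simply connected polyhedral surfaces in $\mathbb R^3$, the passage from such lines to a parallel mesh appears in Pottmann et al. (2007), and the proof of Theorem 5 uses the same idea. The link between parallel redrawings and Minkowski decompositions goes back to Shephard (1963) and Kallay (1982). We claim no novelty for the indecomposability statement inside Theorem 7, whose matroid case is due to Nguyen (1978).

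**Notation.** For a face $F$, let $\operatorname{lin}(F)=\operatorname{span}(F-F)$. Subsets of $\{1,\dots,d\}$ are identified with their indicator vectors, and $v(i)$ is the $i$th coordinate of $v$.

**Assumptions.** The noise is independent and standard Gaussian. Regret bounds assume $\|a_x\|\le1$ and $\operatorname{diam}(\mathcal X)\le1$. The structural results are invariant under scaling, so we do not normalize their examples.

## 2. Easy Games with Scalar Feedback

The *sight line* of an action is $\ell_x=x+\mathbb Ra_x$, which is a single point if $a_x=0$. Since $x-y=sa_x-s'a_y$ is the same as $x-sa_x=y-s'a_y$, we obtain two equivalences:

- A game is easy if and only if the sight lines of neighbours intersect.
- It has bandit feedback if and only if the sight lines of all vertices share a point.

We use three standard facts about polytopes (see Ziegler, 1995).

- **(P1)** The graph of every face is connected. Every vertex is joined to every optimal vertex by an edge path along which the reward does not decrease.
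- **(P2)** Within a face, the edges at a vertex are connected through common 2-faces. If $\dim P\ge3$, the 3-faces are connected through common 2-faces.
- **(P3)** Every cycle in the graph is an integer combination of boundaries of 2-faces, because $P$ is contractible.

### 2.1 Generic Action Sets

**Theorem 1.** *Suppose that $\dim P\ge3$ and every 3-face of $P$ is a tetrahedron. Then a game is easy if and only if it has bandit feedback.*

The hypothesis holds whenever $d\ge4$ and $\mathcal X$ consists of more than $d$ points in general position. On such a set, every other choice of sensors costs $\Omega(n^{2/3})$ regret, even if it is tailored to $\mathcal X$. The proof rests on the following lemma, which is valid in any real vector space.

**Lemma 2.** *If the sight lines of a set of actions intersect pairwise and the actions are not coplanar, then the lines share a point.*

**Proof.** The claim is clear if one of the lines is a point. Otherwise take two distinct lines, which meet in a point $c$ and span a plane $H$. Any line of the family that misses $c$ meets these two in different points, so it lies in $H$. Some line $\ell$ is not contained in $H$, and therefore $\ell\cap H=\{c\}$. A line that missed $c$ would lie in $H$ and miss $\ell$. ∎

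**Proof of Theorem 1.** In an easy game, the four lines of each tetrahedron share a point by Lemma 2. The three lines of a triangle share at most one point, since its vertices are not collinear. Tetrahedra with a common triangle therefore have the same point, and (P2) shows that one point serves all vertices. The converse is immediate. ∎

### 2.2 Polytopes with Triangular Faces

Triangular 2-faces alone do not force bandit feedback. Let the actions be $e_i+e_j$ for $1\le i<j\le4$, with sensors $e_i-e_j$. The polytope is an octahedron, and the game is a duel between the arms $2e_1,\dots,2e_4$. The next theorem shows that every exception is a duel.

**Theorem 3.** *Suppose that every 2-face of $P$ is a triangle. Then a game is easy if and only if it has dueling feedback.*

The content of the theorem is that a sight line needs only two points to meet all its neighbours, however many there are. We first look at a single triangle.

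**Lemma 4.** *Let $F$ be a triangular face with vertices $x,y,z$ in an easy game, and suppose that $a_x\notin\operatorname{lin}(F)$. If $p\in\ell_x\cap\ell_y$ and $q\in\ell_x\cap\ell_z$, then $p=q$.*

**Proof.** If $p\ne q$, then $\operatorname{aff}(p,q,y,z)$ contains $\ell_x$ and $F$, so it has dimension three. The four points are then affinely independent. Hence $\ell_y=\operatorname{aff}(y,p)$ and $\ell_z=\operatorname{aff}(z,q)$ are disjoint, which contradicts (1). ∎

**Proof of Theorem 3.** The arms of a vertex lie on its sight line, so dueling feedback is easy.

Conversely, take an easy game and choose $c_{xy}=c_{yx}\in\ell_x\cap\ell_y$ for every edge. We show that $Z_x=\{c_{xy}:y\text{ is a neighbour of }x\}$ has at most two elements. These serve as the arms of $x$, with $x$ itself as the second arm if $|Z_x|=1$. The bound is trivial if $a_x=0$ or $\dim P\le2$, so we exclude these cases.

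Let $C$ be the cone of parameters for which $x$ is optimal. Its boundary is the union of the *walls* $W_y=C\cap(x-y)^\perp$ over the neighbours $y$, and $W_y$ spans $(x-y)^\perp$. Define
$$B^\pm=\{\theta\in\partial C:\ \pm\langle a_x,\theta\rangle>0\}.$$

*Step 1: each of $B^+$ and $B^-$ is connected or empty.* Suppose that $B^+\neq\emptyset$. Then $D=\{\theta\in C:\langle a_x,\theta\rangle=1\}$ has nonempty interior in its hyperplane, and $B^+$ consists of the positive multiples of its relative boundary. The boundary of a closed convex set with nonempty interior is connected unless the set is a slab between parallel hyperplanes (Busemann, 1958, Section 1). If $D$ were a slab, $C$ would contain a linear subspace of dimension $d-2$. Every linear subspace of $C$ is orthogonal to $\operatorname{lin}(P)$, so this would give $\dim P\le2$. The same argument applies to $B^-$.

*Step 2: all walls that meet $B^+$ have the same point $c_{xy}$.* Let $\theta\in W_y\cap W_z\cap B^+$, and let $F$ be the face that is optimal for $\theta$. It contains the edges $xy$ and $xz$. Also $a_x\notin\operatorname{lin}(F)$, because $\theta$ is orthogonal to $\operatorname{lin}(F)$ but not to $a_x$. By (P2) and Lemma 4, $c_{xy}=c_{xz}$. Grouping the walls by their points thus partitions $B^+$ into finitely many relatively closed sets. By Step 1, at most one of these is nonempty. The same holds for $B^-$.

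*Step 3: counting.* A wall $W_y$ meets $B^+\cup B^-$ unless $a_x$ is parallel to $x-y$. If there is no such edge, Step 2 gives $|Z_x|\le2$. Otherwise the edge is unique, and $\langle a_x,\cdot\rangle$ does not change sign on $C$. One of $B^\pm$ is then empty, so the other edges contribute one point and the exceptional edge at most one more. ∎

### 2.3 Arbitrary Polytopes

Faces with more than three vertices allow a new kind of easy game. A *redrawing* of $P$ assigns a vector $u_x\in\mathbb R^d$ to every vertex so that
$$u_x-u_y=\lambda_{xy}(x-y)\quad\text{for all neighbours }x,y,$$
with real *ratios* $\lambda_{xy}$. It is *strict* if no ratio vanishes. The redrawings form a linear space, which contains the *trivial* ones $u_x=\lambda x+b$.

We call the feedback *transversal* if $a_x\notin\operatorname{lin}(F)$ for every vertex $x$ and every face $F\ni x$ of dimension at most two. For $d\ge3$ this condition is open and dense. It is automatic if all actions have the same coordinate sum and the sensors are nonzero and nonnegative.

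**Theorem 5.** *A game with transversal feedback is easy if and only if there are a strict redrawing $u$ and nonzero scalars $g_x$ such that $a_x=g_xu_x$ for all vertices $x$.*

If all ratios are positive, summing along the path in (P1) shows that the gaps in the bandit with actions $u_x$ are the true gaps up to factors between $\min\lambda_{xy}$ and $\max\lambda_{xy}$. A general redrawing is a difference of two positive ones, since $u_x=(u_x+Kx)-Kx$ for large $K$. The learner therefore observes the difference of two bandit rewards, each with the same optimal vertices as the true reward.

**Proof.** Sufficiency follows from $x-y=(u_x-u_y)/\lambda_{xy}$. For necessity, write
$$x-y=s_{xy}a_x-s_{yx}a_y$$
on each edge. Neither sensor is parallel to the edge, so both coefficients are nonzero. Set $\rho_{xy}=s_{yx}/s_{xy}=1/\rho_{yx}$.

Let $F$ be a 2-face and $\pi$ the orthogonal projection onto $\operatorname{lin}(F)^\perp$. On every edge of $F$ we have $\pi a_x=\rho_{xy}\pi a_y$. Since $\pi a_x\ne0$, the product of $\rho$ around $F$ is one. By (P3), the product around every cycle is one. Hence there are nonzero numbers $t_x$ with $t_y=\rho_{xy}t_x$ on all edges. The vectors $u_x=t_xa_x$ satisfy $u_x-u_y=(t_x/s_{xy})(x-y)$, as required. ∎

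A polytope is *indecomposable* if each of its Minkowski summands has the form $\lambda P+b$ with $\lambda\geq0$. This holds if and only if every redrawing is trivial (Kallay, 1982).

**Corollary 6.** *Let $d\ge3$. There is an easy game on $\mathcal X$ whose feedback is transversal and is not bandit feedback if and only if $P$ is decomposable.*

**Proof.** A strict trivial redrawing gives bandit feedback with $c=-b/\lambda$, so Theorem 5 settles the indecomposable case.

Now let $u$ be a nontrivial redrawing. Adding $Kx+b$ with large $K$ and generic $b$ makes it strict and transversal. Put $a_x=u_x$. The sight lines of neighbours are distinct and meet at $x-u_x/\lambda_{xy}$. If all lines shared a point, the ratios at each vertex would agree. By connectivity all ratios would agree, and $u$ would be trivial. ∎

### 2.4 Combinatorial Action Sets

Let $\mathcal X\subset\{0,1\}^d$, so that every action is a vertex. We call $\mathcal X$ *irreducible* if no partition of the coordinates expresses it as $\mathcal X_1\times\mathcal X_2$ with $|\mathcal X_1|,|\mathcal X_2|\ge2$.

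**Theorem 7.** *Let $\mathcal X\subset\{0,1\}^d$ be irreducible.*

*(i) A game with transversal feedback is easy if and only if it has bandit feedback.*

*(ii) Suppose that all actions contain $k$ items, no item belongs to all actions, and each $a_x$ is supported on $x$. Then the game is easy if and only if, up to nonzero scaling of the sensors, one of the following holds.*

- *Sum: $a_x=x$ for all $x$.*
- *Duel: each $x$ splits into teams $S_x,T_x$ of size $k/2$ such that $a_x=S_x-T_x$, and any two neighbours share a team.*

Part (ii) does not assume transversality. For odd $k$ it leaves only the sum. Both parts use irreducibility through the next lemma.

**Lemma 8.** *Let $\mathcal X$ be irreducible and assign a number $m_i$ to each non-constant coordinate. If $m_i=m_j$ whenever some edge changes both $i$ and $j$, then all $m_i$ are equal.*

**Proof.** Suppose not, and let $B$ be a level set of $m$. Each edge changes only coordinates in $B$ or only coordinates outside $B$. Given $x,y\in\mathcal X$, let $z$ agree with $x$ on $B$ and with $y$ elsewhere. Let $x^*$ be optimal for $\theta=2z-\mathbf 1$.

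Along the path (P1) from $x$ to $x^*$, the reward collected on $B$ does not decrease. This reward is uniquely maximized over $\{0,1\}^B$ by the restriction of $x$, so $x^*=z$ on $B$. The path from $y$ shows that $x^*=z$ outside $B$. Hence $z\in\mathcal X$ for all $x,y$, and $\mathcal X$ is a product. Both factors contain a non-constant coordinate, which contradicts irreducibility. ∎

**Proof of Theorem 7.** (i) Let $u$ be a redrawing. The value $u_x(i)$ is unchanged along edges that preserve coordinate $i$. By (P1) it is constant on each of the faces $\{x(i)=0\}$ and $\{x(i)=1\}$, so $u_x(i)=b_i+m_ix(i)$. Every edge that changes $i$ has ratio $m_i$. By Lemma 8, $u$ is trivial, and Theorem 5 gives the claim.

(ii) The sum is easy. In a duel, neighbours with a common team $T$ satisfy $x-y=(x-2T)-(y-2T)$, which gives (1).

Conversely, write $x-y=sa_x-s'a_y$ on an edge. The support condition implies
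$$sa_x=1\text{ on }x\setminus y,\qquad s'a_y=1\text{ on }y\setminus x,\qquad sa_x=s'a_y\text{ on }x\cap y. \tag{2}$$
Since $|x\setminus y|=|y\setminus x|>0$, the vectors $sa_x$ and $s'a_y$ are nonzero and are permutations of each other.

Scale all sensors to unit length. Then $|s|=|s'|$ on every edge, so $|a_x(i)|$ has a constant value $m_i$ on the face $\{x(i)=1\}$. By (2), $m_i=1/|s|$ for every $i$ that the edge changes. Lemma 8 shows that all $m_i$ agree.

After rescaling, $a_x=S_x-T_x$ for a partition of $x$, and $s,s'\in\{\pm1\}$. By (2), the vectors $sa_x$ and $s'a_y$ equal $-1$ on the same set, which is a common team. Moreover, $|\langle\mathbf1,a_x\rangle|$ does not depend on $x$. If it is zero, the game is a duel.

Otherwise choose signs so that $\langle\mathbf1,a_x\rangle>0$ for all $x$. Then $s=s'$ on every edge. The argument with Lemma 8 now applies to $a_x(i)$ in place of $|a_x(i)|$ and gives $a_x=x$. ∎

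### 2.5 Infinite Action Sets

Let $\mathcal H$ be a reproducing kernel Hilbert space on a compact set $D\subset\mathbb R^p$. Suppose that its feature map $\phi$ is Lipschitz and that the features are not coplanar. The actions are the vectors $\phi(z)$, and the parameter is a function in the unit ball of $\mathcal H$.

We say that $\mathcal H$ has *twin peaks* if for all distinct $s,s'\in D$ there is an $f\in\mathcal H$ with $f(s)=f(s')$ and
$$f(s)-f(z)\ge\operatorname{dist}(z,\{s,s'\})^2\quad\text{for all }z\in D.$$
The polynomials of any fixed degree at least four have this property, as a multiple of $-\|z-s\|^2\|z-s'\|^2$ shows. For the Gaussian kernel $e^{-\|z-z'\|^2/2}$, multiply this function by $e^{-\|z\|^2/2}$.

**Theorem 9.** *Suppose that $\mathcal H$ has twin peaks and $z\mapsto a_z\in\mathcal H$ is Lipschitz. Then either there is a $c\in\mathcal H$ with $\phi(z)-c\in\mathbb Ra_z$ for all $z$, or $R_n^*=\Omega(n^{2/3})$.*

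For the Gaussian kernel, function values allow $\tilde O(\sqrt n)$ regret (Srinivas et al., 2010). Up to scaling and a baseline, no other Lipschitz scalar measurement improves on $n^{2/3}$. The proof is in Appendix C.

On smooth convex bodies with positive curvature, global observability already gives $\tilde O(\sqrt n)$ regret (Kirschner et al., 2020, Section 2.4), so the rate is not rigid. Their stronger condition of *uniform local observability* is rigid. It asks for a constant $\alpha_0$ such that
$$\langle x-y,v\rangle^2\le\alpha_0\sup_{z\in\mathcal Y}\langle a_z,v\rangle^2\quad\text{for all }x,y\in\mathcal Y,\ v\in\mathbb R^d, \tag{3}$$
whenever $\mathcal Y$ is the set of actions that are optimal somewhere in a given convex set of parameters.

**Theorem 10.** *Let $d\ge4$, and let $\mathcal X$ be a convex body with smooth boundary and positive curvature. If $x\mapsto a_x$ is smooth on $\partial\mathcal X$ and satisfies (3), then the sight lines of all boundary points share a point.*

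The proof is in Appendix A.1.

## 3. Quantitative Classification of Finite Games

Easy games are rare, so it matters how fast the regret deteriorates near them. Define
$$\delta(a)=\inf_{\text{redrawings }u}\ \max_{\text{vertices }x}\operatorname{dist}(a_x,\mathbb Ru_x).$$
If $P$ is indecomposable, this is the distance from bandit feedback, $\inf_c\max_x\operatorname{dist}(a_x,\mathbb R(x-c))$.

Call the feedback *regular* if it is transversal, the sensors of neighbours are linearly independent, and the sensors span $\mathbb R^d$. When $\dim P=d\ge3$, almost every feedback map is regular. So is every map close to $a_x=x-c$ with $c$ in the interior of $P$.

**Theorem 11.** *Fix $\mathcal X$ and a compact set $\mathcal A$ of regular feedback maps. There is a constant $C$ such that for all $a\in\mathcal A$ and $n\ge2$,*
$$\frac1C\Big(\sqrt n+(\delta(a)\,n)^{2/3}\Big)\ \le\ R_n^*\ \le\ C\Big(\sqrt n\log n+(\delta(a)\,n\log n)^{2/3}\Big).$$
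*The upper bound is achieved by IDS with confidence parameter $1/n$.*

The constant is uniform over $\mathcal A$, so $\delta$ may depend on $n$. Up to logarithmic factors, a known distortion of the reward is harmless exactly when $\delta\lesssim n^{-1/4}$.

Both bounds are proved in terms of the largest violation of (1),
$$r(a)=\max_{\text{neighbours }x,y}\operatorname{dist}\big(x-y,\operatorname{span}(a_x,a_y)\big).$$
The link to $\delta$ is a stable version of Theorem 5.

**Lemma 12.** *There is a constant $C$ such that $r(a)/C\le\delta(a)\le Cr(a)$ for all $a\in\mathcal A$.*

**Proof.** Constants depend only on $\mathcal X$ and $\mathcal A$. By compactness, the conditions that define regularity hold with uniform margins. Since $r,\delta\le1$, it suffices to prove each inequality when its right-hand side is small.

Take a small $\eta>\delta$, a redrawing $u$, and $b_x\in\mathbb Ru_x$ with $\|a_x-b_x\|\le\eta$. For neighbours, $b_x$ and $b_y$ are uniformly independent. In particular $u_x\ne u_y$, so $x-y$ is a combination of $b_x$ and $b_y$ with bounded coefficients. Replacing $b$ by $a$ gives $r=O(\eta)$.

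For the other inequality, write on each edge
$$x-y=s_{xy}a_x-s_{yx}a_y+w_{xy},\qquad\|w_{xy}\|\le r. \tag{4}$$
The coefficients are bounded, by uniform independence. For small $r$ they are also bounded away from zero, because $|s_{yx}|+r\ge\operatorname{dist}(x-y,\mathbb Ra_x)$.

Put $\rho_{xy}=s_{yx}/s_{xy}$. Projecting along a 2-face as in Theorem 5 gives $\pi a_x=\rho_{xy}\pi a_y+O(r)$. As $\|\pi a_x\|$ is bounded below, the product of $\rho$ around the face is $1+O(r)$.

Fix a rooted spanning tree of the graph. Set $t=1$ at the root and $t_y=\rho_{xy}t_x$ along the tree. The numbers $|t_x|$ are bounded above and below. By (P3), each fundamental cycle is a fixed integer combination of face boundaries, so $t_y=\rho_{xy}t_x+O(r)$ on every edge. The vectors $v_x=t_xa_x$ therefore satisfy
$$v_x-v_y=(t_x/s_{xy})(x-y)+O(r).$$

Consider the linear map that records, for each edge, the component of $v_x-v_y$ orthogonal to $x-y$. It depends only on $P$, and its kernel is the space of redrawings. Hence $v$ is within $O(r)$ of a redrawing. Dividing by $t_x$ gives $\delta=O(r)$. ∎

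Theorem 11 follows from Lemma 12, the upper bound in Appendix B and the lower bound in Appendix C.

## 4. Applications and Extensions

**Subset Selection.** When all subsets of a given size are allowed, the easy games can be listed with no assumption on the sensors. The proof is in Appendix A.2.

**Corollary 13.** *Let $d\ge5$ and $1\le k<d$, and let $\mathcal X$ consist of all $k$-subsets. Up to scaling of the sensors, there are only two kinds of easy game without bandit feedback. For $k=2$, the learner observes the difference of the two chosen items. For $k=d-2$, it observes the difference of the two omitted items.*

**Ranking.** Let $\mathcal X$ consist of the permutations of a vector of distinct position weights, so that edges are adjacent swaps. For a redrawing $u$, the sum $\sum_{i\in S}u_x(i)$ has a constant value $f(S)$ on the face of rankings that begin with $S$. Thus
$$u_x(i)=f(S\cup\{i\})-f(S),$$
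where $S$ is the set of items ranked before $i$. Conversely, every set function defines a redrawing in this way. The redrawing is strict exactly when no second difference $f(S\cup\{i\})+f(S\cup\{j\})-f(S)-f(S\cup\{i,j\})$ vanishes.

By Theorem 5, this describes all easy transversal games. For example, observing the total score of the items in odd positions gives an easy game. Observing the total score of the top $k$ items does not, for any $k$, once $d\ge3$.

**Linear Programs.** Let $P=\{x:Bx\le b\}$ be a simple $d$-polytope with no redundant inequality. For a redrawing $u$, the value $\langle B_j,u_x\rangle$ is a constant $b'_j$ on the $j$th facet. Hence $u_x$ is the basic solution with the basis of $x$ and right-hand side $b'$. Conversely, every $b'$ gives a redrawing. Up to scaling, an easy transversal sensor must report the objective value that the chosen basis has under one fixed alternative vector of resources.

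**Finite Games with One-Bit Signals.** Take a finite partial monitoring game with loss vectors $L_x\in\mathbb R^M$ and binary signals $\sigma_x\in\{0,1\}^M$. Suppose that there are no degenerate or duplicate actions and that all Pareto optimal actions are neighbours. Local observability then means $L_x-L_y\in\operatorname{span}(\mathbf1,\sigma_x,\sigma_y)$ for all such pairs (Bartók et al., 2014). Unless their loss vectors are coplanar modulo $\mathbf1$, Lemma 2 in $\mathbb R^M/\mathbb R\mathbf1$ gives $L_x=c+\alpha_x\mathbf1+\beta_x\sigma_x$. The signal must determine the loss up to a term common to all these actions.

## 5. Discussion

For scalar observations, local observability strongly constrains the feedback. In the cases treated here, the learner must see the reward, a duel, or the reward of a redrawn polytope.

The classification is not complete. It leaves open non-transversal feedback on polytopes with non-triangular 2-faces, apart from Theorem 7(ii). We also have not determined how the constant in Theorem 11 grows with the dimension.

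The two standing restrictions are necessary. An action inside an edge $xy$ makes that edge observable as soon as its sensor is $x-y$. Rigidity also fails with two observations per round. Fix a plane, give each action a line in it with no two lines parallel, and let the action observe the directions of the flat spanned by itself and its line. These flats intersect pairwise but need not share a point.

## Appendix A. Additional Proofs

### A.1 Proof of Theorem 10

The argument adapts the classical proof that a totally umbilic surface is a sphere or a plane. Write $Da$ for the derivative of the sensor map along $\partial\mathcal X$. We first show that
$$w\in\operatorname{span}(a_x,\ Da_x\,w)\quad\text{for every tangent vector }w\text{ at }x. \tag{5}$$

By positive curvature, there is a segment of parameters whose optimal actions form a smooth curve $x(s)$ with $x(0)=x$ and $x'(0)=w$. If (5) fails, choose $v$ orthogonal to the span with $\langle w,v\rangle=1$. Then $\langle x(\varepsilon)-x,v\rangle=\varepsilon+O(\varepsilon^2)$, while $\langle a_{x(s)},v\rangle=O(\varepsilon^2)$ for $0\le s\le\varepsilon$. This contradicts (3) as $\varepsilon\to0$.

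At a zero of $a$, (5) makes $Da$ injective. There are therefore finitely many zeros, and their complement $U\subset\partial\mathcal X$ is connected.

For $x\in U$, let $\pi$ be the orthogonal projection onto $a_x^\perp$. Its rank on the tangent space is at least $d-2\ge2$. By (5), whenever $\pi w\ne0$ we have $\pi Da_xw=\lambda(w)\pi w$ with $\lambda(w)\ne0$. Comparing $w$, $w'$ and $w+w'$ for independent $\pi w,\pi w'$ shows that $\lambda$ does not depend on $w$. So $\pi Da_x=\lambda(x)\pi$ on the tangent space, where $\lambda$ is smooth and nonzero on $U$.

Set $c(x)=x-a_x/\lambda(x)$. In local coordinates $\pi\partial_ic=0$, so $\partial_ic=\nu_ia_x$ for smooth functions $\nu_i$. Applying $\pi$ to $\partial_j\partial_ic=\partial_i\partial_jc$ and dividing by $\lambda$ gives
$$\nu_i\,\pi\partial_jx=\nu_j\,\pi\partial_ix .$$
If some $\nu_i$ were nonzero, $\pi$ would have rank at most one on the tangent space. Hence $c$ is constant on $U$, and it lies on $\ell_x$ for all $x\in U$.

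Finally, let $a_{x_0}=0$. Along a curve through $x_0$ with tangent $w$, the line $\mathbb Ra_x$ tends to $\mathbb Rw$ by (5). Thus $x_0-c\in\mathbb Rw$ for every nonzero tangent $w$, which forces $x_0=c$. ∎

### A.2 Proof of Corollary 13

The two listed games are duels, so they are easy. Their sight lines include disjoint pairs, so they do not have bandit feedback.

For the converse, the symmetry $x\mapsto\mathbf1-x$ lets us assume $k\le d/2$, and hence $d-k\ge3$. Two sets are neighbours when they differ by one exchange. The actions containing a fixed $(k-1)$-set $S$ form a simplex with at least four vertices, so by Lemma 2 their lines share a point $p_S$. This settles $k=1$.

*The case $k\ge3$.* The lines of the actions inside a $(k+1)$-set $T$ likewise share a point $q_T$. Fix $x$. For $S\subset x\subset T$, let $y$ be the other action between $S$ and $T$. Both $p_S$ and $q_T$ lie on $\ell_x\cap\ell_y$, so they agree unless $\ell_x=\ell_y$. This exception occurs for at most one pair $(S,T)$, because three vertices are never collinear.

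The graph $K_{k,d-k}$ stays connected when one edge is removed, so all $p_S$ with $S\subset x$ agree. Neighbours have a set $S$ in common, so this point is the same for all $x$.

*The case $k=2$.* Write $p_i=p_{\{i\}}$. If these points all agree, the game has bandit feedback, so suppose that they do not.

Assume that $p_i=p_j=p$ for some $i\ne j$. For any $l$ with $p_l\ne p$, the line $\operatorname{aff}(p,p_l)$ contains $e_h+e_l$ whenever $p_h=p$. There can be only two such indices $h$. Hence $p\in\operatorname{aff}(e_i+e_l,e_j+e_l)$ for all $l\notin\{i,j\}$. These lines are disjoint for different $l$, which is a contradiction.

So the $p_i$ are distinct, and $e_i+e_j\in\operatorname{aff}(p_i,p_j)$. For every triple it follows that
$$\operatorname{aff}(p_i,p_j,p_l)=\operatorname{aff}(e_i+e_j,\ e_j+e_l,\ e_i+e_l)=\operatorname{aff}(2e_i,2e_j,2e_l).$$
Intersecting over $j$ and $l$ gives $p_i=2e_i$. The sensor of $\{i,j\}$ is therefore a nonzero multiple of $e_i-e_j$. ∎

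## Appendix B. Regret Bound for IDS

We recall the algorithm of Kirschner et al. (2020, Section 2). In round $t$, let $V=I+\sum_{s<t}a_{x_s}a_{x_s}^\top$ and $\|w\|_t^2=w^\top V^{-1}w$. Let $\mathcal C_t$ be the ellipsoid around the regularized least squares estimate with $V$-radius $1+\sqrt{\log\det V+2\log n}$. Define
$$\Delta_t(x)=\min\Big\{1,\ \max_{\theta'\in\mathcal C_t}\max_{y\in\mathcal X}\langle y-x,\theta'\rangle\Big\},\qquad I_t(x)=\log(1+\|a_x\|_t^2),$$
and extend both linearly to distributions. IDS samples from a minimizer $\mu_t$ of $\Psi_t(\mu)=\Delta_t(\mu)^2/I_t(\mu)$.

We use three published facts.

1. With probability at least $1-1/n$, we have $\theta\in\mathcal C_t$ for all $t$ (Abbasi-Yadkori et al., 2011, Theorem 2).
2. The total information gain satisfies $\sum_{t\le n}I_t(x_t)\le\gamma:=d\log(1+n/d)$, and the squared radii are at most $\beta:=(1+\sqrt{\gamma+2\log n})^2$ (Kirschner et al., 2020, Section 2.1).
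3. IDS satisfies $\Delta_t(\mu_t)\le2\min_x\Delta_t(x)$ (ibid., Section 2.2).

Let $\mathcal Y$ be the set of vertices that are optimal for some parameter in $\mathcal C_t$. It is connected in the graph of $P$. Indeed, a partition of $\mathcal Y$ into two nonempty classes covers the connected set $\mathcal C_t$ by two nonempty closed sets. At a common point, the optimal face contains vertices of both classes, and (P1) gives an edge between the classes.

Put $\sigma_0=\max_{z\in\mathcal Y}\|a_z\|_t$ and $\sigma=\max_{z\in\mathcal X}\|a_z\|_t$. The sensors span $\mathbb R^d$ uniformly over $\mathcal A$, so $\|w\|_t\le C\sigma\|w\|$ for all $w$. Summing (4) along a path in $\mathcal Y$ gives
$$\|x-y\|_t\le C(\sigma_0+r\sigma)\quad\text{for all }x,y\in\mathcal Y.$$

If $x$ is optimal for $\theta''\in\mathcal C_t$ and $y$ is optimal for $\theta'\in\mathcal C_t$, then $\langle y-x,\theta'\rangle\le\langle y-x,\theta'-\theta''\rangle\le2\sqrt\beta\,\|x-y\|_t$. Therefore
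$$\Delta_t(x)\le C\sqrt\beta\,(\sigma_0+r\sigma)\quad\text{for all }x\in\mathcal Y.$$
Also $I_t(z)\ge\|a_z\|_t^2/2$, since $\|a_z\|_t\le1$. There are two cases.

*Case $\sigma_0\ge r\sigma$.* The most informative action in $\mathcal Y$ shows that $\Psi_t(\mu_t)\le C\beta$.

*Case $\sigma_0<r\sigma$.* Here $m=\min_x\Delta_t(x)\le C\sqrt\beta\,r\sigma$. If $m=0$, then $\Delta_t(\mu_t)=0$ by fact 3. Otherwise, play the most informative action in $\mathcal X$ with probability $m$ and a minimizer of $\Delta_t$ with the remaining probability. This shows that
$$\Psi_t(\mu_t)\le\frac{(2m)^2}{m\sigma^2/2}=\frac{8m}{\sigma^2}.$$
By fact 3, $\Delta_t(\mu_t)^3\le2m\,\Psi_t(\mu_t)I_t(\mu_t)\le C\beta r^2I_t(\mu_t)$.

In both cases,
$$\Delta_t(\mu_t)\le C\big(\beta I_t(\mu_t)\big)^{1/2}+C\big(\beta r^2I_t(\mu_t)\big)^{1/3}.$$
Sum over $t$, take expectations, and apply Jensen's inequality with facts 1 and 2. The expected regret is at most
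$$1+C\sqrt{n\beta\gamma}+C(rn)^{2/3}(\beta\gamma)^{1/3}.$$
Since $\beta\gamma=O(\log^2n)$, Lemma 12 gives the upper bound in Theorem 11. ∎

## Appendix C. Lower Bounds

All lower bounds follow from a standard two-point argument.

**Lemma 14.** *Let $\theta_\pm$ be parameters in the unit ball with gap functions $\Delta_\pm$. Suppose that for all actions $z$,*
$$\Delta_+(z)+\Delta_-(z)\ge\eta\qquad\text{and}\qquad\langle a_z,\theta_+-\theta_-\rangle^2\le\kappa\Delta_+(z)+1/n .$$
*Then $R_n^*\ge\min\{1/\kappa,\ n\eta/(8e)\}$.*

**Proof.** Fix a policy with expected regrets $R_\pm$ and interaction laws $\mathbb P_\pm$, and suppose that $R_+\le1/\kappa$. The chain rule gives $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le(\kappa R_++1)/2\le1$.

Let $E$ be the event $\sum_t\Delta_+(x_t)\ge n\eta/2$. Outside $E$ we have $\sum_t\Delta_-(x_t)\ge n\eta/2$. The Bretagnolle–Huber inequality gives $\mathbb P_+(E)+\mathbb P_-(E^c)\ge e^{-\mathrm{KL}}/2$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Hence $R_++R_-\ge n\eta/(4e)$. ∎

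We apply the lemma to $\theta_\pm=\theta_0\pm\varepsilon v$, where $\|\theta_0\|\le1/2$, $\varepsilon\le1/2$, $\|v\|=1$, and two actions $x,y$ are optimal for $\theta_0$. The first condition then holds with $\eta=\varepsilon\langle x-y,v\rangle$, because
$$\Delta_+(z)+\Delta_-(z)\ge\langle x-z,\theta_+\rangle+\langle y-z,\theta_-\rangle\ge\varepsilon\langle x-y,v\rangle .$$

**Proof of the lower bound in Theorem 11.** First take any edge $xy$, with $\theta_0=0$, $v=(x-y)/\|x-y\|$ and $\varepsilon=1/(2\sqrt n)$. Lemma 14 with $\kappa=0$ gives $R_n^*\ge\sqrt n/C$. This also covers the term $(rn)^{2/3}$ when $rn<1$.

For $rn\ge1$, let $xy$ be an edge that attains $r$. Choose a unit vector $v\perp a_x,a_y$ with $\langle x-y,v\rangle=r$. Choose $\theta_0$ so that only $x$ and $y$ are optimal. All other actions then have gap at least some $g\in(0,1]$ that depends only on $\mathcal X$.

For $\varepsilon\le g/2$, these other actions satisfy $\Delta_+(z)\ge g/2$. The second condition of Lemma 14 therefore holds with $\kappa=8\varepsilon^2/g$. Taking $\varepsilon=(g/2)(rn)^{-1/3}$ gives $R_n^*\ge(rn)^{2/3}/C$, and Lemma 12 completes the proof. ∎

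**Proof of Theorem 9.** Suppose that the sight lines have no common point. By Lemma 2, two of them are disjoint, say those of $s$ and $s'$. There is then a unit vector $v\perp a_s,a_{s'}$ with $\langle\phi(s)-\phi(s'),v\rangle>0$.

Write $\varrho(z)=\operatorname{dist}(z,\{s,s'\})$, and let $L$ bound both Lipschitz constants. Scaling the twin peaks function gives a parameter $\theta_0$ for which $s,s'$ are optimal and every $z$ has gap at least $g\varrho(z)^2$, where $g>0$. Comparing $z$ with the nearer of $s$ and $s'$ gives
$$\Delta_+(z)\ge g\varrho(z)^2-\varepsilon L\varrho(z)\ge\frac g2\varrho(z)^2-\frac{\varepsilon^2L^2}{2g}.$$
Since $|\langle a_z,v\rangle|\le L\varrho(z)$,
$$\langle a_z,\theta_+-\theta_-\rangle^2\le4\varepsilon^2L^2\varrho(z)^2\le\frac{8L^2\varepsilon^2}{g}\Delta_+(z)+\frac{4L^4\varepsilon^4}{g^2}.$$
Let $\varepsilon$ be a sufficiently small constant multiple of $n^{-1/3}$. The last term is then at most $1/n$, and Lemma 14 gives $R_n^*=\Omega(n^{2/3})$. ∎
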